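# Periodic Timetables for the Departure Time and Speed Optimization Problem under Daily Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle repeats a fixed route indefinitely, and one congestion period and the customer time windows recur every day. We ask whether a periodic timetable minimizes the long-run sum of emissions and labor costs. We assume that service times are positive and shorter than the daily free-flow period. We also assume that the emission-minimizing speed exceeds the congestion speed and lies strictly between the speed limits. Outside an explicit class of symmetric instances, we prove that for all but countably many wages, either a periodic timetable is optimal or it is optimal to drive as fast as allowed and never wait. Every exceptional wage is algebraic over the other data. Consequently, outside that class, optimal emissions per lap are a step function of the carbon price, locally constant off a closed countable set. An exactly solved example shows that exceptional wages exist.

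**Keywords:** Speed optimization, traffic congestion, cyclic scheduling, Aubry–Mather theory.

## 1 Introduction

Speed optimization on a fixed route is well understood when there is no congestion. Exact algorithms are due to Hvattum et al. (2013) for ships, to Kramer et al. (2015) for a vehicle with a flexible departure time, and to He et al. (2017) for arc-dependent costs. Franceschetti et al. (2013) added an initial congestion period, which gives the *Departure Time and Speed Optimization Problem* (DSOP). Franceschetti et al. (2018) solved it exactly, by showing that an optimal schedule splits into constant-speed segments joining a few special events. Xu et al. (2023) study strategic waiting over several traffic phases. All of these papers consider a single trip.

Congestion returns every day, however, and many vehicles repeat their route around the clock. Can such a vehicle follow a repeating timetable at no extra cost? Without congestion or time windows it usually cannot, because the best speed varies smoothly with the wage and the resulting lap time is almost never commensurate with the day. To our knowledge, the question has not been asked for the DSOP.

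The closest results come from the theory of twist maps (Mather 1982, Aubry and Le Daeron 1983). There the optimal frequency typically locks at rational values and forms a devil's staircase (Aubry 1983). It nevertheless depends continuously on the parameter, since the minimal average action is strictly convex (see Mather 1990). Hence uncountably many parameter values admit no periodic optimum. In other optimization problems, periodic optima are known to be generic (Contreras 2016) or to fail in explicit examples (Bousch and Mairesse 2002).

In this paper we show that the DSOP has a stronger property than locking. Under the assumptions of §2, and apart from an explicit symmetric class of instances and the full-speed regime, only countably many wages admit no periodic optimum. The route is arbitrary, and the congestion may be arbitrarily short.

We borrow minimizing measures and ordered families of minimizers from Aubry–Mather theory (Mather 1982, 1991), and potentials from Chou and Griffiths (1986). Our analysis of gaps follows the idea of Denjoy's theorem (see Herman 1979). Orbits that join two singularities play a related role in Bullett (1986). The new ingredient is a law for the change of speed across a congestion period, which forces every gap to close in finite time.

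We describe the model in §2 and give structural results in §3. The main theorems are stated in §4 and illustrated in §5. Conclusions follow in §6, and the Appendix contains the proofs.

## 2 Model

A vehicle visits locations $0,\dots,n$ cyclically, and one circuit is called a *lap*. Arc $i$ has length $d_i>0$. A day has length $P$. Day $k$ consists of a *peak* $[kP,kP+a]$, where $0<a<P$, followed by a *free-flow period* of length $b=P-a$. During a peak the vehicle drives at speed $v_{con}>0$. At other times it chooses a speed in $[v^{min},v^{max}]$. It may wait only at the locations, before or after service.

Service at location $i$ takes time $h_i$. A location may have a daily time window, in which case service must start in $[l_i,u_i]+P\mathbb Z$, with $0\le u_i-l_i<P$.

Driving at speed $v$ has an emissions cost of $e(v)=B+Cv^3$ per unit of time, where $B,C>0$. The wage is $D>0$ per unit of time. We omit the cost proportional to distance, which is the same on every lap. Emissions per unit of distance are smallest at $\underline v=(B/2C)^{1/3}$. Throughout the paper we assume that

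$$0<h_i<b\ \text{ for all } i,\qquad v_{con}<\underline v,\qquad 0<v^{min}<\underline v<v^{max}. \tag{1}$$

We choose the unit of distance so that $v_{con}=1$. An *instance* consists of all data except $D$. Let $K$ be the field of real numbers that are algebraic over the field generated by these data. It is countable.

### 2.1 Schedules

Unroll the route on the real line, starting with a service at $0$. Each service becomes a closed interval of length $h_i$ and each arc an open interval of length $d_i$. Let $S$ be the union of the service intervals, and let $\Lambda=\sum_i(h_i+d_i)$.

A *schedule* is a nondecreasing Lipschitz function $\xi:\mathbb R\to\mathbb R$ which respects the time windows and satisfies, almost everywhere:

- $\xi'=1$ in the interior of $S$, and on arcs during peaks;
- $\xi'\in[v^{min},v^{max}]$ on arcs during free-flow periods.

Waiting means resting at a point of $\partial S$. We let the free-flow speed vary along an arc, which by convexity does not change the optimal cost. Two schedules that pass through the same *state* $(t,y)$ can be spliced there.

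A schedule is a *timetable* if $\xi(t+qP)=\xi(t)+m\Lambda$ for all $t$ and some integers $q,m\ge1$. It is *steady* if it never waits and uses a single free-flow speed $v_k$ on each day $k$. Day $k$ is then *slow* if $v_k<v^{max}$. A steady schedule with no slow day is *flat-out*.

### 2.2 Objective function

Let $E(\xi;t,t')$ be the emissions cost incurred in $[t,t']$, and let $\mathcal C(\xi;t,t')=E(\xi;t,t')+D(t'-t)$. Let $\lambda=\lambda(D)$ be the infimum of the cost per lap over all timetables.

**Lemma 1.** *There is a constant $M$ such that $\mathcal C(\xi;t,t')\ge\lambda\,(\xi(t')-\xi(t))/\Lambda-M$ for every schedule $\xi$ and all $t\le t'$.*

Thus no schedule has a long-run cost per lap below $\lambda$. We call $\xi$ *optimal* if $\xi(t)\to\infty$ and $\Lambda\,\mathcal C(\xi;0,t)/\xi(t)\to\lambda$. The early and late wage policies of Franceschetti et al. (2018) differ only before the first service, so they give the same long-run problem.

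### 2.3 Important speed values

Suppose that a unit of distance is worth $p$. Let $V(p)$ be the speed in $[v^{min},v^{max}]$ that maximizes $pv-e(v)$, and let $H(p)$ be the maximum. Define

$$\Phi(p)=H(p)+e(1).$$

Since $\Phi'=V$, the map $\Phi$ is an increasing bijection of $\mathbb R$. Within the speed limits, applying $\Phi$ turns a speed $v$ into $\sqrt{(2v^3+1)/3}$. In particular it turns $\underline v$ into the speed $\hat v=\sqrt{(B+C)/3C}$ of Franceschetti et al. (2018). Their speeds $\underline v$ and $\hat v$ are therefore two consecutive rungs of a ladder generated by $\Phi$.

### 2.4 Transparent instances

An instance is *transparent* if it has no time windows and $S+a=S$. A vehicle that does not wait then drives the same distance in every peak, wherever it is when the peak starts. If the route does not repeat a shorter pattern of arcs and services, the condition $S+a=S$ says that a peak lasts exactly a whole number of congested laps.

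## 3 Structural Results

For each state $(t,y)$ that lies on some schedule, define the potential

$$U(t,y)=\inf\{\lambda\,\xi(kP)/\Lambda+\mathcal C(\xi;kP,t):\ k\in\mathbb Z,\ kP\le t,\ \xi(t)=y\}.$$

By Lemma 1, $U(t,y)-\lambda y/\Lambda$ is bounded. We have $U(t+P,y)=U(t,y)$ and $U(t,y+\Lambda)=U(t,y)+\lambda$. Splicing gives

$$U(t',\xi(t'))-U(t,\xi(t))\le\mathcal C(\xi;t,t')\qquad(t\le t'). \tag{2}$$

A schedule is *tight* if equality always holds in (2). A tight schedule is optimal, and each of its pieces is a cheapest way to join its two end states.

A *corner* is a state $(t,y)$ of one of two kinds. Either $y\in\partial S$ and a peak starts or ends at $t$, or $y$ is the start of a service and its window opens or closes at $t$.

In the rest of this section we suppose that **no timetable is optimal** at the wage $D$.

**Proposition 1.** *There exist a tight steady schedule $\gamma$, which meets no corner and has all $v_k\ge\underline v$, and an irrational number $\omega$ with the following properties. For $\theta=q\omega+m$ in $G=\mathbb Z\omega+\mathbb Z$, put $\gamma_\theta(t)=\gamma(t+qP)+m\Lambda$. Then*

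(i) *$\gamma_\theta(t)$ is strictly increasing in $\theta$ for every $t$;*

(ii) *$\gamma_\theta\to\gamma$ as $\theta\to0$ from at least one side.*

For real $\theta$, let $\gamma^-_\theta$ and $\gamma^+_\theta$ be the left and right limits of this family. They are steady schedules, and

$$\gamma^\pm_{\theta+\omega}(t)=\gamma^\pm_\theta(t+P),\qquad \gamma^\pm_{\theta+1}=\gamma^\pm_\theta+\Lambda. \tag{3}$$

We call $\theta$ a *gap* if $\gamma_\theta^-\ne\gamma_\theta^+$.

For a steady schedule $\xi$, let $\alpha_k=\mathbf 1_S(\xi(kP))$ and $\beta_k=\mathbf 1_S(\xi(kP+a))$. These indicate whether the vehicle is in service at the start and at the end of peak $k$.

**Proposition 2.** *If $\gamma$ is not flat-out, there are numbers $p_k$ such that its speeds are $v_k=V(p_k)$ and*

$$p_k=\Phi^{\alpha_k-\beta_k}(p_{k-1})\qquad(k\in\mathbb Z). \tag{4}$$

*The $p_k$ take finitely many values, and for some $N$, any $N$ consecutive days include a slow day.*

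In words, the speed moves up one rung when a peak starts during a service and ends on the road. It moves down one rung in the opposite case, and otherwise it stays the same.

**Proposition 3.** *If $\gamma$ is not flat-out, then for every real $\theta$ the schedules $\gamma_\theta^-$ and $\gamma_\theta^+$ coincide outside a bounded time interval. For every $t$, the function $\theta\mapsto\gamma^+_\theta(t)$ has finitely many jumps modulo $1$.*

The two sides of a gap must therefore separate and meet again. They can do so only by passing through corners, and a connection between two corners imposes an algebraic equation on the speeds.

**Proposition 4.** *Suppose that $\gamma$ is not flat-out.*

(i) *If there is no gap, the instance is transparent.*

(ii) *If there is a gap, then $D\in K$.*

## 4 Optimality of Periodic Timetables

The structural results combine to give our main theorem.

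**Theorem 1.** *Consider an instance that satisfies (1) and is not transparent. For every wage $D\notin K$, a timetable or a flat-out schedule is optimal. If some location has a time window, a timetable is optimal for every $D\notin K$.*

**Theorem 2.** *For an instance that satisfies (1) and is not transparent, there is a countable, relatively closed set $\mathcal Z\subset(0,\infty)$ such that on each component $I$ of $(0,\infty)\setminus\mathcal Z$:*

(i) *$\lambda$ is affine;*

(ii) *the long-run time and emissions per lap are the same for all optimal schedules and all $D\in I$;*

(iii) *a single timetable or flat-out schedule is optimal for all positive wages in the closure of $I$.*

Multiplying the price of emissions by $c$ is equivalent to dividing $D$ by $c$. Optimal emissions per lap are therefore a step function of the carbon price. Outside a closed countable set of prices, a sufficiently small price increase has no effect on them.

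The next result shows why transparent instances are excluded.

**Proposition 5.** *If an instance satisfies (1), is transparent and has $\hat v<v^{max}$, then $\lambda$ is strictly concave on some interval of wages.*

## 5 Numerical illustration

We now show that exceptional wages occur. Consider a shuttle with one location, no time window, a service time of 19 hours and a round trip of 80 km. The day has 24 hours, the peak lasts 4 hours, $v_{con}=20$ km/h and $v^{max}=90$ km/h. Take any $B$, $C$ and $v^{min}$ that satisfy (1) with $\underline v<60$ km/h. This covers the value $\underline v\approx55$ km/h used by Franceschetti et al. (2018).

With 20 km as the unit of distance, we have $a=d_0=4$ and $v^{max}=4.5$. The instance is not transparent. Let $v\in(3,3.1)$ solve

$$v^5-13v^2-36v-24=0, \tag{5}$$

and put $w=3+4/v$ and $\varepsilon=5-4/v=8-w$. The number $v$ is an algebraic integer but not an integer, so $\varepsilon$ is irrational.

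Consider the following rule, where $\rho\in[4-\varepsilon,19+\varepsilon)$ is the time of the day's first departure. The vehicle never waits.

| First departure | Trips started that day | Free-flow speed | First departure on the next day |
|---|---|---|---|
| $\rho\ge4$ | 1 | $v$ (60.4 km/h) | $\rho-\varepsilon$ |
| $\rho<4$ | 2 | $w$ (86.5 km/h) | $\rho+15+\varepsilon$ |

Table 1: A schedule that never repeats, with $\varepsilon\approx3.676$ hours.

The departure time follows an irrational rotation of a circle of length $15+2\varepsilon$. The vehicle makes $1+\varepsilon/(15+2\varepsilon)\approx1.164$ laps per day.

**Proposition 6.** *For this instance there is a wage $D_0$ at which the schedule of Table 1 is optimal, while no timetable and no flat-out schedule is optimal. The set $\mathcal Z$ accumulates at $D_0$ from both sides.*

## 6 Conclusions

Under assumption (1), daily congestion makes a periodic timetable optimal except for transparent instances, the flat-out regime and countably many wages. For non-transparent instances, emissions respond to the carbon price only through jumps, and infinitely many jumps can occur in a bounded range of prices. Our proof does not bound the period of an optimal timetable, and the complexity of computing one remains open.

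## A Proofs

We first record some elementary facts.

Give schedules the topology of locally uniform convergence. The constraints are closed and the schedules are uniformly Lipschitz, so the space $X$ of schedules modulo $\Lambda\mathbb Z$ is compact. The cost over a bounded time interval is lower semicontinuous, because $e$ is convex and positive and the arcs are open.

Let $r(z,y)$ and $s(z,y)$ be the lengths of $[z,y]\setminus S$ and $[z,y]\cap S$. A steady schedule advances by $a$ in each peak. In a free-flow period with speed $v$ it moves from $z$ to the point $y=F_v(z)$ defined by

$$r(z,y)=v\,(b-s(z,y)). \tag{6}$$

Its driving time $\tau=b-s(z,y)$ is positive, since all $h_i<b$. Hence $F_v(z)$ is continuous and strictly increasing in both $v$ and $z$. On bounded sets it is semialgebraic over $K$. It follows that a limit of steady schedules is steady, and that the daily speeds and the costs converge.

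### A.1 Lemma 1

*Proof.* Enlarge $[t,t']$ by a bounded amount so that $\xi$ is in $\partial S$ at both ends. From the final point, continue for between one and two laps to a copy of the initial point, waiting for windows when necessary. Rest there until the initial time of day. These additions have bounded duration, hence bounded cost. Repeating the result gives a timetable with at least $(\xi(t')-\xi(t))/\Lambda$ laps per period, and its cost per lap is at least $\lambda$. □

### A.2 Proposition 1

*Proof.* *Step 1: tight schedules exist.* Let $\sigma$ be the shift by one day on $X$, and let

$$c(\xi)=\mathcal C(\xi;0,P)-\lambda(\xi(P)-\xi(0))/\Lambda.$$

Take timetables whose costs per lap tend to $\lambda$, and the uniform measures on their finite $\sigma$-orbits. The number of laps per day is bounded, so the integrals of $c$ tend to $0$. A weak limit point $\nu$ is an invariant probability measure, and $\int c\,d\nu\le0$ by lower semicontinuity.

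The function $u(\xi)=U(0,\xi(0))-\lambda\xi(0)/\Lambda$ is bounded. It is Borel because, for each fixed $k$, the infimum defining $U(0,y)$ is lower semicontinuous in $y$. By (2), the function $c+u-u\circ\sigma$ is nonnegative. Its integral is at most $0$, so it vanishes almost everywhere. By invariance, $\nu$-almost every schedule is tight on every day, and hence tight.

*Step 2: no state recurs.* Suppose that a tight schedule satisfies $\xi(t+qP)=\xi(t)+m\Lambda$ for one value of $t$ and some integers $q\ge1$ and $m$. The piece between these times costs $m\lambda$. Its cost is positive, so $m\ge1$. Repeating it gives an optimal timetable, contrary to our hypothesis. Hence the translates $\xi_{q,m}=\xi(\cdot+qP)+m\Lambda$ have pairwise disjoint graphs.

By Poincaré recurrence, each set $\{\xi:\xi(t)\in y+\Lambda\mathbb Z\}$ is therefore $\nu$-null. Apply this to the corners, and to the states with $t$ rational and $y\in\partial S$. It follows that almost every schedule meets no corner and never waits.

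By the recurrence and ergodic theorems, we can choose such a tight schedule $\gamma$ with two more properties. It is a limit of translates $\gamma_{q,m}$ with $q\to\infty$, and the limit $\omega=\lim_{k\to\infty}\gamma(kP)/(k\Lambda)$ exists.

*Step 3: order.* If $\gamma_{q,m}<\gamma$, iterating this inequality gives $q\omega+m\le0$. The reverse inequality gives $q\omega+m\ge0$. Thus translates with different values of $q\omega+m$ are ordered by those values.

Suppose that $\omega$ is rational. The solutions of $q\omega+m=0$ are then the multiples of one pair $(q_0,m_0)$, chosen so that $\gamma_{q_0,m_0}>\gamma$. Every translate other than $\gamma$ lies weakly above $\gamma_{q_0,m_0}$ or weakly below $\gamma_{-q_0,-m_0}$. This contradicts recurrence. So $\omega$ is irrational, and (i) and (ii) follow.

*Step 4: speeds.* Let $\underline p=e'(\underline v)=\min_{v>0}e(v)/v$. The emissions cost on arc $i$ is

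$$\underline p\,d_i+\int\big(e(\gamma')-\underline p\,\gamma'\big)\,dt.$$

The integrand is nonnegative and vanishes only at speed $\underline v$. If $\gamma$ used free-flow speeds below $\underline v$, raising them to $\underline v$ and waiting at the next location would lower the cost. This contradicts tightness.

Within one free-flow period, let $x$ be the time per unit of distance, viewed as a function of road position. The emissions cost is the integral of the strictly convex function $Bx+C/x^2$. If $x$ is not constant, moving it slightly towards its mean lowers the cost and keeps both end states. The windows remain satisfied because $\gamma$ meets no corner. Hence $\gamma$ is steady. □

### A.3 Proposition 2

*Proof.* After a translation, assume that day $0$ is slow. Let $\phi_k(p)=e(1)+pv_k-e(v_k)$, an increasing affine map. Put $p_0=e'(v_0)$ and define the other $p_k$ by

$$\phi_{k-1}^{\alpha_k}(p_{k-1})=\phi_k^{\beta_k}(p_k), \tag{7}$$

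where the exponent $0$ denotes the identity.

Consider small steady perturbations of $\gamma$ supported on finitely many days. They respect the windows and keep all $\alpha_k,\beta_k$, since $\gamma$ meets no corner. Let $\delta_k$ be the first variation of the position at time $kP$, which is also the variation at time $kP+a$.

The emissions cost of peak $k$ varies by $e(1)(\alpha_k-\beta_k)\delta_k$. In free-flow period $k$ we have

$$\delta r=(1-\alpha_{k+1})\delta_{k+1}-(1-\beta_k)\delta_k,\qquad \delta s=\alpha_{k+1}\delta_{k+1}-\beta_k\delta_k,$$

and (6) gives $\delta r+v_k\,\delta s=\tau_k\,\delta v_k$. The emissions cost $e(v_k)\tau_k$ of this period therefore varies by

$$(e'(v_k)-p_k)\tau_k\,\delta v_k+p_k\,\delta r+(p_kv_k-e(v_k))\,\delta s.$$

When we add all the terms, the coefficient of $\delta_k$ is the difference of the two sides of (7), which is zero. The total variation is thus

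$$\sum_k(e'(v_k)-p_k)\,\tau_k\,\delta v_k.$$

Fix $k\ne0$. We have $v^{min}<v_0<v^{max}$ and $\tau_0>0$. By the implicit function theorem, any small admissible change of $v_k$ can be offset by a change of $v_0$, so that the schedule rejoins $\gamma$. Tightness then gives $(e'(v_k)-p_k)\,\delta v_k\ge0$ for every admissible $\delta v_k$. This means that $v_k=V(p_k)$. Hence $\phi_k(p_k)=\Phi(p_k)$, and (7) becomes (4).

By Proposition 1(ii), there is an open interval $J$ such that day $0$ of $\gamma_\theta$ is slow for all $\theta\in G\cap J$. Since $\omega$ is irrational, there is an $N$ such that any $N$ consecutive multiples of $\omega$ meet $J+\mathbb Z$. This proves the claim about slow days.

Finally, write $\pi_j=\Phi^j(p_0)$. For $p\ge\underline p$ we have $\Phi'(p)>1$, so

$$\Phi(p)-p\ge e(1)-\underline p>0.$$

The $\pi_j$ are therefore strictly increasing, and only finitely many lie in $[\underline p,e'(v^{max}))$. Write $p_k=\pi_{j_k}$. On slow days $p_k$ lies in this interval, and $|j_k-j_{k-1}|\le1$ for all $k$. Hence $(j_k)$ is bounded. □

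### A.4 Proposition 3

*Proof.* Associate three items with each $\theta\in G$: the speed of $\gamma_\theta$ on day $0$, the arc or service containing $\gamma_\theta(0)$, and the arc or service containing $\gamma_\theta(a)$. Call a real number a *breakpoint* if these items are not all constant on any neighborhood of it. The speed takes finitely many values and has one-sided limits everywhere, and the two positions are monotone in $\theta$. So there are finitely many breakpoints modulo $1$.

Fix a real $\theta$ and put $g_k=\gamma_\theta^+(kP)-\gamma_\theta^-(kP)$. By (3), the $g_k$ are the jumps of the monotone function $\theta'\mapsto\gamma_{\theta'}(0)$ at the points $\theta+k\omega$. These points are distinct modulo $1$, so

$$\sum_k g_k\le\Lambda. \tag{8}$$

Suppose that $\theta+k\omega$ is not a breakpoint for $k_0\le k\le k_1$. Take $\theta'<\theta<\theta''$ in $G$, close to $\theta$. On these days $\gamma_{\theta'}$ and $\gamma_{\theta''}$ have the same speeds, and they are in the same arc or service at both ends of each peak. Let $v_k,\alpha_k,\beta_k,j_k$ refer to $\gamma_{\theta'}$, and let $\delta_k=\gamma_{\theta''}(kP)-\gamma_{\theta'}(kP)$.

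Subtracting the two equations (6) gives the exact relation $v_k^{\beta_k}\delta_k=v_k^{\alpha_{k+1}}\delta_{k+1}$. Thus $x_k=v_k^{\beta_k}\delta_k$ satisfies

$$x_k=x_{k-1}\,v_k^{\beta_k}/v_{k-1}^{\alpha_k}\qquad(k_0<k\le k_1).$$

By (4), the factor on the right has three possible forms:

- it is $1$ if $j_k=j_{k-1}$;
- it is $1/V(\pi_j)$ for a move from rung $j$ to rung $j+1$;
- it is $V(\pi_j)$ for a move from rung $j+1$ to rung $j$.

Define $Q_j$ for $j\in\mathbb Z$ by $Q_0=1$ and $Q_{j+1}=V(\pi_j)Q_j$. Then $x_kQ_{j_k}$ is constant. Only finitely many rungs occur, so $\delta_k\ge c_0\delta_l$ for all $k,l\in[k_0,k_1]$, where $c_0>0$ depends only on $\gamma$. Letting $\theta',\theta''\to\theta$ gives $g_k\ge c_0g_l$.

By (8), $g_k$ must vanish on every infinite interval of days without breakpoints. Since $\theta+k\omega$ is a breakpoint for only finitely many $k$, we get $g_k=0$ for large $|k|$. Two steady schedules that agree at both ends of a day agree throughout that day. This proves the first claim.

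If $\theta+G$ contains no breakpoint, then all $g_k$ vanish and $\theta$ is not a gap. Hence there are finitely many gaps modulo $G$. Each is open only for a bounded time, so (3) gives the second claim. □

### A.5 Proposition 4

*Proof of part (i).* Without gaps, $\theta\mapsto\gamma_\theta$ extends continuously to $\mathbb R$. Every state then lies on a schedule. In particular every service can start at every time, so there are no time windows.

The speed on day $0$ is continuous in $\theta$ and takes finitely many values, so it is constant. All days of $\gamma$ are thus slow and have the same $p_k$. By (4), $\alpha_k=\beta_k$ for all $k$. Hence $\mathbf 1_S(y)=\mathbf 1_S(y+a)$ on the dense set $\{\gamma_\theta(0):\theta\in G\}$. Since $S$ is a locally finite union of nondegenerate closed intervals, $S+a=S$.

*Proof of part (ii).* Each schedule $\eta=\gamma^\pm_\theta$ is a limit of translates of $\gamma$. By a diagonal argument it inherits numbers $p_k(\eta)$, taken from the finite set of Proposition 2, with $v_k(\eta)=V(p_k(\eta))$. Any $N$ consecutive days of $\eta$ include a slow day. Call peak $k$ *ordinary* for $\eta$ if neither $\eta(kP)$ nor $\eta(kP+a)$ lies in $\partial S$. Equation (4) holds for $\eta$ at each ordinary peak.

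*Step 1: all speeds lie in $K$.* The two sides of a gap agree in the distant past, so their speeds differ on some day $k$. Name them $\eta$ and $\tilde\eta$, in such a way that day $k$ is slow for $\eta$.

Suppose that all peaks $l\le k$ are ordinary for $\eta$. On a slow day in the distant past the two schedules coincide, and the common speed determines a common value of $p$. By induction using (4), they have the same positions and speeds up to and including day $k$. This is a contradiction. The same induction, run backwards from the distant future, shows that some peak $l>k$ is not ordinary.

Let $k'\le k<k''$ be the nearest peaks on the two sides that are not ordinary. Then $\eta(k'P)$ and $\eta(k''P)$ lie in $K$. For $k'\le l<k''$ we have $p_l(\eta)=\Phi^{i_l}(p_k(\eta))$, with integers $i_l$ and $i_k=0$.

For $p$ near $p_k(\eta)$, start at $\eta(k'P)$ and move steadily with speeds $V(\Phi^{i_l}(p))$, ignoring windows. Let $Y(p)$ be the position reached at time $k''P$. The function $Y$ is semialgebraic over $K$. It is strictly increasing, because every speed is nondecreasing in $p$ and the speed on day $k$ is strictly increasing. Thus $p_k(\eta)$ is an isolated solution of $Y(p)=\eta(k''P)$, and so it lies in $K$. The maps $\Phi^{\pm1}$ and $V$ preserve $K$. Hence all rungs $\pi_j$ and all speeds lie in $K$.

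*Step 2: a local formula for the potential.* Fix a real $\theta_0$. By Proposition 3, there is a slow day $k\ge0$ on which $\gamma_{\theta_0}^-=\gamma_{\theta_0}^+$. Let $v$ be the speed on this day. Choose $t\in K$ and $\zeta>0$ such that $[t-\zeta,t]$ lies in its free-flow period and the vehicle is inside one arc throughout this interval.

Take a small open interval $I\ni\theta_0$. All $\gamma_\theta$ with $\theta\in G\cap I$ then drive on that arc at speed $v$ during $[t-\zeta,t]$. By Proposition 3 we may also assume that the strictly increasing function $f(\theta)=\gamma_\theta^+(t)$ is continuous on $I$.

Let $\theta,\theta'\in G\cap I$, with $\delta=f(\theta')-f(\theta)$ small. Follow $\gamma_\theta$ until time $t-\zeta$, drive at speed $v+\delta/\zeta$ until time $t$, and then follow $\gamma_{\theta'}$. By (2) and the tightness of $\gamma_\theta$,

$$U(t,f(\theta'))-U(t,f(\theta))\le\zeta\,\big[e(v+\delta/\zeta)-e(v)\big]=e'(v)\,\delta+O(\delta^2).$$

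Exchanging $\theta$ and $\theta'$ gives the matching lower bound. The set $f(G\cap I)$ is dense in the interval $f(I)$. Summing over fine subdivisions therefore shows that $U(t,f(\theta))-e'(v)f(\theta)$ is constant on $G\cap I$.

Now use tightness on $[0,t]$. For every $\theta\in I$, the limit $\Psi(\theta)=\lim_{\theta'\downarrow\theta,\ \theta'\in G}U(0,\gamma_{\theta'}(0))$ exists, and

$$\Psi(\theta)=c_I+e'(v)\,\gamma_\theta^+(t)-E(\gamma_\theta^+;0,t) \tag{9}$$

for a real constant $c_I$.

*Step 3: the wage lies in $K$.* Let $\Theta=\{\theta:\gamma^+_\theta(0)\in K\}$. Consider a steady schedule whose speeds lie in $K$. If its position is in $K$ at one time in $K$, then it is in $K$ at every such time, and so is its emissions cost between two such times. Hence $\Theta+\omega=\Theta$. Also $\Theta\cap I=I\cap f^{-1}(K)$ is dense in each interval $I$ of Step 2.

By (9), $\Psi(\theta)-\Psi(\theta')\in K$ for all $\theta,\theta'\in\Theta\cap I$. The intervals $I$ cover $\mathbb R$, so a finite chain of overlapping intervals extends this to all $\theta,\theta'\in\Theta$.

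Finally, tightness on day $0$ gives

$$\Psi(\theta+\omega)-\Psi(\theta)=E(\gamma_\theta^+;0,P)+DP.$$

Taking $\theta\in\Theta$ shows that $D\in K$. □

### A.6 Theorem 1

*Proof.* Suppose that $D\notin K$ and that no timetable is optimal. By Proposition 4, the optimal schedule $\gamma$ is flat-out. This proves the first claim.

The positions $\gamma(kP)$ then form an orbit of the map $y\mapsto F_{v^{max}}(y+a)$. This map induces an orientation-preserving piecewise linear homeomorphism of $\mathbb R/\Lambda\mathbb Z$, with finitely many pieces and irrational rotation number $\omega$. Denjoy's theorem holds for such maps and says that every orbit is dense (Herman 1979, Chapter VI). Hence there are no gaps. As in the proof of Proposition 4(i), every state lies on a schedule, so there are no time windows. □

### A.7 Theorem 2

*Proof.* The function $\lambda$ is concave, being an infimum of affine functions. Let $\mathcal Z$ be the relatively closed set of wages at which it is not locally affine. Then (i) holds.

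Let $\xi$ be optimal at $D$, and let $T$ be a limit point of its time per lap $\Lambda t/\xi(t)$, which is bounded for large $t$. Lemma 1 at a wage $D'$ gives

$$\lambda(D')\le\lambda(D)+(D'-D)\,T.$$

So $T$ is a supergradient of $\lambda$ at $D$. If $D\notin\mathcal Z$, the time per lap therefore converges to $\lambda'(D)$, and the emissions cost per lap converges to $\lambda(D)-D\lambda'(D)$. This proves (ii). It also shows that $\xi$ remains optimal on the closure of the component. Choosing $D\notin K$ in the component and applying Theorem 1 gives (iii).

The time per lap of a timetable lies in $P\mathbb Q$. All flat-out schedules have the same time per lap $T_*$, determined by the rotation number of the map in §A.6. By Theorem 1, at every $D\notin K$ the function $\lambda$ has a supergradient in the countable set $P\mathbb Q\cup\{T_*\}$. The wages with a given supergradient form an interval on which $\lambda$ is affine, and this interval contains at most two points of $\mathcal Z$. Since $K$ is countable, so is $\mathcal Z$. □

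### A.8 Proposition 5

*Proof.* Let $d=\sum_id_i$ and $h=\sum_ih_i$. Since $S+a=S$, every interval of length $a$ contains road length $ad/\Lambda$ and service length $ah/\Lambda$. For $v\in[\hat v,v^{max}]$, put $p=e'(v)\ge e(1)$ and $H=H(p)>0$. Define $D(v)$ by

$$P\,D(v)=Hb+\frac a\Lambda\big[(p-e(1))\,d+Hh\big].$$

Suppose that a schedule covers road length $r$ and service length $s$ in one period. If it is a free-flow period, the emissions cost is at least $pr+Hs-Hb$, because $e(x)\ge px-H$ and the driving time is at most $b-s$. If it is a peak, the emissions cost is

$$e(1)\,r\ge pr+Hs-\frac a\Lambda\big[(p-e(1))\,d+Hh\big].$$

At the wage $D(v)$, every timetable therefore costs at least $pd+Hh$ per lap. The steady schedule with constant speed $v$ gives equality in both bounds, so it is optimal. It makes $a/\Lambda+b/(h+d/v)$ laps per day.

The function $D(v)$ is continuous and strictly increasing. The time per lap, which is a supergradient of $\lambda$ at $D(v)$, is strictly decreasing in $v$. Hence $\lambda$ is strictly concave on $[D(\hat v),D(v^{max})]$. □

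### A.9 Proposition 6

*Proof.* Put $p_0=e'(v)$, $p_1=e'(w)$, $H_i=H(p_i)$ and $\Delta=H_1-H_0$. Equation (5) is equivalent to $3w^2=2v^3+1$, that is, to $p_1=H_0+e(1)$. We have $H_0>0$ because $v>\underline v$. Since $H'=V$,

$$f^*:=\frac{4(p_1-p_0)}{\Delta}\in\Big(\frac4w,\frac4v\Big).$$

Let $J=[24-f^*,23+f^*]$, an interval of length $L=2f^*-1>0$. Define

$$D_0=H_0+\frac{\Delta L}{24},\qquad \lambda_0=4p_0+19H_0+\Delta L,\qquad \varphi(t)=H_0t+\Delta\int_0^t\mathbf 1_{J+24\mathbb Z}.$$

The function $\varphi$ is strictly increasing, and $\varphi(t)-D_0t$ has period $24$.

*Step 1: a lower bound.* Consider a trip that departs at $\rho$ and arrives at $\mu$, with emissions cost $E$, peak time $\kappa$ and free-flow time $f$. Its *slack* is

$$E+\varphi(\mu+19)-\varphi(\rho)-\lambda_0=R-\Delta W,$$

where

$$R=E+H_0(f+\kappa)-4p_0,\qquad W=L-\big|(J+24\mathbb Z)\cap[\rho,\mu+19]\big|.$$

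Applying $e(x)\ge p_ix-H_i$ in free flow, for $i=0$ and $i=1$, gives

$$R\ge(p_1-p_0)\,\kappa,\qquad R\ge\Delta(f^*-f). \tag{10}$$

Equality holds exactly when all free-flow driving is at speed $v$ and at speed $w$, respectively.

Driving through a whole peak covers the whole arc. So, after a shift by whole days, the free-flow part of the trip is one interval $[t_1,t_2]\subset[4,24]$ of length $f$. For the trip that fills a peak we take $t_1=t_2=4$. Then

$$W\le(t_1-24+f^*)^++(4+f^*-t_2)^+\le(f^*-f)^+. \tag{11}$$

The second inequality holds because at most one of the two terms is positive, while $t_1\le24-f$ and $t_2\ge4+f$.

By (10) and (11), every slack is nonnegative. Summing over a period shows that each timetable costs at least $\lambda_0$ per lap at the wage $D_0$. Equality requires that it never waits and that all its slacks vanish.

*Step 2: the schedule of Table 1 is optimal.* A trip at speed $v$ in this schedule has $\kappa=0$ and $R=0$. Together with the following service it lasts $24-\varepsilon$, so $W\ge0$. Its slack is thus zero.

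Two trips at speed $w$ that start on the same day have $f_1+f_2=1$ and $\kappa_1+\kappa_2=8-w=\varepsilon$. Hence $R_1+R_2=\Delta L$. Together with their services they lie in $[4-\varepsilon,43+\varepsilon]$. This interval meets $J+24\mathbb Z$ only in $J$, because $f^*<5-\varepsilon$. So $W_1+W_2\ge L$, and both slacks vanish.

The schedule therefore costs $\lambda_0$ per lap in the long run. By Lemma 1 and Step 1, $\lambda(D_0)=\lambda_0$.

*Step 3: no timetable is optimal.* By (10) and (11), a trip with zero slack has one of three types. Times below are times of day, and there is no waiting.

- Type 0 has speed $v$ and $\kappa=0$. It departs in $[4,24-4/v]$, and the next departure is in $(0,19]$.
- Type 1 has speed $w$ and $t_1=4$. It departs in $[0,4]$, and the next departure is at $23+f\in[23,24)$.
- Type 2 has speed $w$ and $t_2=24$. It departs in $[24-4/w,24)$, and the next departure is at $19+\kappa\in[19,23)$.

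Suppose that a timetable never waits and uses only such trips. Since $24-4/v<23<24-4/w$, every trip of type 1 is followed by one of type 2, and every trip of type 2 is preceded by one of type 1. Such a pair has $f_1+f_2=1$, so it moves the first departure from $\rho$ to $\rho+15+\varepsilon$ on the next day. A trip of type 0 moves it to $\rho-\varepsilon$ on the next day.

Periodicity thus requires $n_1(15+\varepsilon)=n_0\varepsilon$ for nonnegative integers $n_0,n_1$, not both zero. This is impossible, because $\varepsilon$ is irrational.

*Step 4: the remaining claims.* The slack of a flat-out trip is a continuous periodic function of its departure time. Since $v^{max}>w$, it can vanish only for the trip that fills a peak, and two consecutive trips cannot both do so. The total slack of two consecutive trips is therefore bounded away from zero. Hence no flat-out schedule is optimal.

If $\mathcal Z$ missed an open interval with endpoint $D_0$, Theorem 2(iii) would give a timetable or a flat-out schedule that is optimal at $D_0$. So $\mathcal Z$ accumulates at $D_0$ from both sides. □
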